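# Optimal QoS Partition on Multicast Trees with Few Service Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network with differentiated services offers a small number, $K$, of delay classes. We ask how hard it is to choose a class for every link of a given route so that an end-to-end delay bound is met at minimum cost. On a unicast path the problem is fixed-parameter tractable in $K$. We show that on a multicast tree with $n$ links it is W[1]-hard, even if all links have the same strictly convex cost function. Dynamic programming solves the tree problem in time $n^{K+O(1)}$, and we reduce this to $n^{K/2+O(1)}$ when the cost functions are identical. Under the Strong Exponential Time Hypothesis, both exponents have the right leading term: for every $\gamma>0$ and all sufficiently large $K$, the first cannot be lowered to $(1-\gamma)K$, nor the second to $(1-\gamma)K/2$. The first lower bound needs only two cost functions, one a multiple of the other.**

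***Index Terms*—Differentiated services, dynamic programming, multicast, parameterized complexity, quality of service (QoS).**

## I. Introduction

A provider of differentiated services sells a few classes of delay guarantees, each at its own price. A connection with an end-to-end delay bound has to buy one class on every link of its route. Finding the cheapest such purchase is the QoS partition problem.

Raz and Shavitt [1] studied this problem for discrete cost functions. They proved it NP-hard on a path, and gave pseudopolynomial algorithms and approximation schemes for both paths and multicast trees. They also singled out the *homogeneous* case, in which all links have the same cost function. If that function is convex and defined on consecutive integers, they partition a path in constant time.

Their hardness proof gives every link a delay value of its own, whereas their motivating example has only a handful of classes. This suggests the following question. *Suppose that the delays of the $K$ classes are standardized throughout the network. Does a small $K$ make optimal partition easy, and what is gained by standardizing the prices too?*

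On a path the answer is simple. Only the number of links in each class affects the delay, and integer programming gives time $F(K)$ times a fixed polynomial, for some function $F$. We show that trees behave differently. Table I gives the results for a tree with $n$ links and height $h$.

**Table I.** Exact partition on trees. The upper bounds omit a factor $O(K^2\log(h+1))$. The lower bounds assume the Strong Exponential Time Hypothesis (SETH), and hold for every $\gamma>0$ once $K$ is large enough.

| Prices | Achievable time | Impossible time |
|---|---|---|
| Identical on all links | $n(h+1)^{\lfloor K/2\rfloor}$ | $O(n^{(1-\gamma)K/2})$ |
| Link dependent | $n(h+1)^{K-1}$ | $O(n^{(1-\gamma)K})$ |

Under SETH, then, identical prices are worth a square root of the running time, to leading order in the exponent. The saving survives if faster service becomes more expensive toward the receivers. It is lost as soon as the links near the source may charge a common multiple of what the other links charge. Convexity does not help, since all our hard instances are strictly convex.

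Lorenz and Orda [2] solve the tree problem in polynomial time for convex costs on consecutive integers. Our hard instances differ in having unevenly spaced delays. Faster approximation schemes appear in [3], [4]; our lower bounds concern exact solutions only. Knapsack with few distinct weights is fixed-parameter tractable [5], and our observation about paths is of the same kind. Abboud *et al.* [6] proved a tight SETH bound for the pseudopolynomial complexity of subset sum, using an unbounded number of item sizes. Our reduction passes through a two-stage integer program, and the parameterized complexity of such programs, including hardness results, is studied in [7], [8]. We know of no earlier lower bound for QoS partition in terms of the number of classes.

Several tools are borrowed. The faster algorithm meets in the middle, in the spirit of Horowitz and Sahni [9]. The reduction groups Boolean variables as in [10], and uses the superimposed codes of Kautz and Singleton [11]. What is new is a way to make a tree with a single convex price list check arbitrary constraints, using only $2k+o(k)$ classes for $k$ large variables.

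Section II sets up the model. Section III proves the lower bounds, Section IV gives the algorithms, and Section V lists what remains open.

## II. Model

We are given a rooted tree with $n$ links and height $h$, a bound $D$, and $K$ classes with positive integer delays $d_0<\dots<d_{K-1}$. Link $e$ charges $c_e(i)$ for class $i$. A *partition* assigns a class to every link. It is *feasible* if the delays on each root-to-leaf path sum to at most $D$. We seek a feasible partition of minimum total cost.

*Definition 1:* The $i$th *gap* is $d_i-d_{i-1}$. The $i$th *slope* of a cost function $c$ is $(c(i-1)-c(i))/(d_i-d_{i-1})$. The function is *strictly convex* if its slopes strictly decrease with $i$.

*Definition 2:* An instance is *homogeneous* if all links have the same cost function. It is *ordered* if, for every link $e$, every child link $e'$ of $e$, and every $i\ge1$,
$$c_e(i-1)-c_e(i)\le c_{e'}(i-1)-c_{e'}(i).$$

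Every homogeneous instance is ordered.

Running times count arithmetic operations and comparisons. All numbers in our hard instances have $O(K\log n)$ bits, so counting bit operations would not change the lower bounds.

SETH [12] asserts that for every $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

## III. Hardness Results

The reduction has two steps. We first express a system of constraints by one linear equation that must be satisfied in many scenarios. We then build a tree in which every root-to-leaf path spells out this equation.

### A. From Constraints to One Equation

*Definition 3:* A *constraint problem of arity $q$* has variables with values in $\{0,\dots,M-1\}$, where $M\ge2$, and a list of $S\ge1$ forbidden patterns. A pattern specifies the values of between $1$ and $q$ variables. The problem is *satisfiable* if some assignment matches no pattern.

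*Definition 4:* A *two-stage equation* consists of positive integers $\alpha_1,\dots,\alpha_J$, an index $k<J$, an integer $W$, and $S$ scenarios. Each scenario gives each variable $v_i$ a nonempty range of consecutive integers within $[-W+1,W-1]$. The ranges of $v_1,\dots,v_k$ are the same in all scenarios.

The equation is *solvable* if $v_1,\dots,v_k$ can be fixed in their ranges so that, in each scenario separately, the remaining variables can be chosen in their ranges with
$$\sum_{i=1}^J\alpha_iv_i=0 .$$
It is *paired* if $J>2k$ and $\alpha_{k+g}=\alpha_g$ for $1\le g\le k$.

Each variable will cost us a service class, so we need to keep $J$ close to $2k$. The difficulty is that the coefficients are the same in all scenarios. A scenario can select what it tests only through the ranges.

*Lemma 1:* Consider a constraint problem of arity $q\ge2$ with $km$ variables, and let
$$N=M^m,\qquad r=q^2\lceil\sqrt k\,\rceil,\qquad E=k+rm+1 .$$
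One can construct a paired two-stage equation with index $k$, with $S$ scenarios, and with
$$J=2k+4rm+1,\qquad W=qN+1,\qquad \alpha_i\le(3qN)^E,$$
that is solvable if and only if the constraint problem is satisfiable.

*Proof:* Divide the variables into $k$ groups of $m$. Read group $g$ as the base-$M$ digits of a number $x_g\in[0,N-1]$. The numbers $x_1,\dots,x_k$ are the variables shared by all scenarios.

*Registers.* Let $P=\lceil\sqrt k\,\rceil$. The $r$ *registers* are the elements of $\{0,\dots,q-1\}\times\{0,\dots,qP-1\}$. Give the groups distinct pairs $(\lambda_g,\mu_g)\in\{0,\dots,P-1\}^2$, and put
$$R(g)=\{(p,\lambda_gp+\mu_g):0\le p<q\}.$$
Each $R(g)$ contains $q$ registers. Two different sets share at most one register, because two different lines meet at most once. Hence, in any set $G$ of at most $q$ groups, each $g\in G$ has a *private* register $\rho(g)\in R(g)$ that lies in no $R(g')$ with $g'\in G\setminus\{g\}$.

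*Equations.* The other variables are $y_1,\dots,y_k$, a variable $\tau$, and four variables $z_{\rho j},b_{\rho j},w_{\rho j},s_{\rho j}$ for each register $\rho$ and each digit position $0\le j<m$. Consider the $E$ equations
$$x_g-y_g-\sum_{\rho\in R(g)}\sum_{j=0}^{m-1}M^jz_{\rho j}=0\qquad\text{for all }g, \tag{1}$$
$$z_{\rho j}+b_{\rho j}+Mw_{\rho j}-s_{\rho j}=0\qquad\text{for all }\rho,j, \tag{2}$$
$$\sum_{\rho,j}b_{\rho j}-\tau=0 . \tag{3}$$

*Ranges.* There is one scenario for each pattern. Suppose the pattern involves $q'$ variables, and let $G$ be the set of their groups. Choose a private register $\rho(g)$ for each $g\in G$. If the pattern specifies the value $a$ for digit $j$ of $x_g$, call the pair $(\rho(g),j)$ *tested with value $a$*. The ranges are as follows.

1. $y_g=0$ for $g\in G$, and $y_g\in[-qN,N]$ for $g\notin G$.
2. $z_{\rho j}\in[0,M-1]$ if $\rho$ is one of the chosen registers, and $z_{\rho j}=0$ otherwise.
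3. For a pair tested with value $a$, we have $b_{\rho j},w_{\rho j}\in[0,1]$ and $s_{\rho j}\in[a+1,a+M-1]$.
4. For any other pair, $b_{\rho j}=w_{\rho j}=0$ and $s_{\rho j}\in[0,M-1]$.
5. $\tau\in[0,q'-1]$.

All these ranges lie in $[-qN,qN]$.

Fix $x_1,\dots,x_k$. For $g\in G$, the only chosen register in $R(g)$ is $\rho(g)$. Thus (1) holds exactly when the $z_{\rho(g)j}$ are the digits of $x_g$. For $g\notin G$, equation (1) can always be satisfied by the choice of $y_g$. Likewise, (2) can always be satisfied at an untested pair.

Now take a pair tested with value $a$, and omit the subscripts. If $z\ne a$, then (2) has a solution with $b=0$: use $w=0$ if $z>a$, and $w=1$ if $z<a$. If $z=a$, it has no solution with $b=0$, since neither $a$ nor $a+M$ is in the range of $s$. It does have a solution with $b=1$ and $w=0$.

The least possible value of $\sum b_{\rho j}$ is therefore the number of digits that agree with the pattern. By (3), the system has a solution in this scenario if and only if $x$ does not match the pattern.

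*Aggregation.* Let $B=3qN$. Within the ranges, the left sides of (1), (2), and (3) have absolute value at most $(2q+1)N$, $2M$, and $q$, respectively. All three bounds are less than $B$.

Multiply the equations by $1,B,\dots,B^{E-1}$ and add them. If some left side is nonzero, the first such side is not divisible by $B$, and so the sum is nonzero. The single equation is thus equivalent to the system.

Every variable occurs in the system, and its coefficients have absolute value at most $N<B$. By the same argument its aggregated coefficient is nonzero, and this coefficient has absolute value at most $B^E$. If it is negative, negate the variable and its ranges. Finally, list the variables starting with $x_1,\dots,x_k,y_1,\dots,y_k$. The aggregated coefficients of $x_g$ and $y_g$ have the same absolute value, so the equation is paired. □

We may increase $J$ at will by appending variables with coefficient $1$ and range $\{0\}$. We call this *padding*.

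### B. From the Equation to a Tree

In a homogeneous instance we cannot forbid a class on a particular link. Instead we control the number of leaves below the link, which determines how much it is worth paying for speed there.

*Lemma 2:* From a paired two-stage equation one can construct a tree with $n\le 2WJ4^JS$ links, and on it

- (a) a homogeneous instance with $J+1$ classes;
- (b) an instance with $J-k+1$ classes and two cost functions, one an integer multiple of the other.

The cost functions are strictly convex and decreasing, with positive integer values, and $D\le2WJ(1+J\max_i\alpha_i)$. Each instance comes with a threshold $C$ such that a feasible partition of cost at most $C$ exists if and only if the equation is solvable.

*Proof:* We describe the tree, then the prices, and then the threshold.

*The tree.* The gadget for a variable with range $[l,u]$ begins with an *upper* path of $W-u$ links. Two *middle* paths of $u-l$ links leave the end of the upper path. Two *lower* paths of $W+l$ links leave the end of each middle path. The upper and lower paths are nonempty; if $u=l$, all four lower paths leave the same node. The gadget has four exits, each $2W$ links from its entry.

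Attach a gadget for $v_1$ to the root. For $i<J$, attach a gadget for $v_{i+1}$ to every exit of every gadget for $v_i$, with one exception. At each exit of a gadget for $v_k$, attach $S$ gadgets for $v_{k+1}$, one per scenario. All gadgets below such a gadget use the ranges of its scenario.

The gadgets for $v_i$ form *layer $i$*. The tree has $4^JS$ leaves, all at depth $2WJ$, which gives the bound on $n$.

Let $f_e$ be the number of leaves below link $e$, and put
$$\sigma_i=\begin{cases}2\cdot4^{J-i}S,& i\le k,\\ 2\cdot4^{J-i},& i>k.\end{cases}$$
In layer $i$, the value of $f_e$ is $2\sigma_i$ on upper links, $\sigma_i$ on middle links, and $\sigma_i/2$ on lower links.

*The prices.* Set $d_0=1$. A cost function is then determined by its gaps, its slopes, and the price of its slowest class.

In case (a), take gaps $\alpha_1,\dots,\alpha_J$, slopes $\sigma_1,\dots,\sigma_J$, and slowest price $1$. Put $j(i)=i$.

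In case (b), take gaps $\alpha_{k+1},\dots,\alpha_J$. The layers $i>k$ use the function with slopes $\sigma_{k+1},\dots,\sigma_J$ and slowest price $1$, and for them we put $j(i)=i-k$. The layers $i\le k$ use $4^kS$ times that function, and for them we put $j(i)=i$. For $i\le k$ we have $\alpha_{k+i}=\alpha_i$ and $4^kS\,\sigma_{k+i}=\sigma_i$.

In both cases, gap number $j(i)$ equals $\alpha_i$, and slope number $j(i)$ of the function used in layer $i$ equals $\sigma_i$. Also, each slope of a function is at least four times its next slope.

Call class $j$ *preferred* on $e$ if it minimizes $c_e(j)+f_ed_j$. When we move from class $j-1$ to class $j$, this quantity changes by
$$(j\text{th gap})\cdot(f_e-j\text{th slope}).$$
It follows that the preferred classes in layer $i$ are exactly

- $j(i)-1$ on upper links;
- $j(i)-1$ and $j(i)$ on middle links;
- $j(i)$ on lower links.

*The threshold.* Let
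$$D=W\sum_{i=1}^J\bigl(d_{j(i)-1}+d_{j(i)}\bigr),\qquad C=\sum_e\min_j\bigl(c_e(j)+f_ed_j\bigr)-4^JS\,D .$$
The cost of a partition that gives class $X_e$ to link $e$ can be written as
$$\sum_e\bigl(c_e(X_e)+f_ed_{X_e}\bigr)-\sum_{\text{leaves}}(\text{delay from the root to the leaf}).$$
Thus every feasible partition costs at least $C$. It costs exactly $C$ if and only if all links use preferred classes and every leaf has delay exactly $D$.

Suppose all links use preferred classes, and follow one root-to-leaf path. In layer $i$, write the number of its links in class $j(i)$ as $W+v_i$. Then $v_i$ lies in the range $[l,u]$ of that gadget, and every value in this range can be obtained by setting the middle links. The delay of the path is
$$\sum_{i=1}^J\Bigl(2Wd_{j(i)-1}+(W+v_i)\alpha_i\Bigr)=D+\sum_{i=1}^J\alpha_iv_i. \tag{4}$$

If the equation is solvable, fix a solution for each scenario, all with the same $v_1,\dots,v_k$. In layer $i$, give class $j(i)$ to $v_i-l$ links of each middle path and class $j(i)-1$ to the rest of that path. Give the upper and lower links their preferred classes. By (4) the partition is feasible and costs $C$.

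Conversely, suppose a feasible partition costs $C$. Fix one exit of layer $k$. The path to it determines $v_1,\dots,v_k$. For each scenario, extend this path to a leaf through the gadget of that scenario. By (4), the resulting values satisfy the equation. □

When the two lemmas are combined, we have $J\le2K$ and $W,\,4^JS\le n$. The delays and prices therefore have $O(K\log n)$ bits.

### C. The Lower Bounds

*Theorem 1:* QoS partition on trees is W[1]-hard with parameter $K$, even for homogeneous instances with a strictly convex cost function.

*Proof:* We reduce from finding a $k$-clique in a graph with $M$ vertices, which is W[1]-hard [13]. Use $k$ variables that range over the vertices. For every two variables, forbid each pair of equal or nonadjacent vertices. Apply Lemma 1 with $q=2$ and $m=1$, and then Lemma 2(a). The instance has $K=O(k)$ classes and $2^{O(k)}M^3$ links. □

*Theorem 2:* Assume SETH, and fix $0<\gamma<1$ and $c>0$. For every sufficiently large $K$, QoS partition on trees with $K$ classes and strictly convex cost functions cannot be solved

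- (a) in time $O(n^{(1-\gamma)K/2})$, even on homogeneous instances;
- (b) in time $O(n^{(1-\gamma)K})$, even with only two cost functions, one a multiple of the other;
- (c) in time $O(D^{1-\gamma}n^c)$, even on homogeneous instances.

*Proof:* Choose $q\ge2$ so that $q$-SAT cannot be solved in time $O(2^{(1-\gamma/2)\nu})$, and let $m=\lceil2q/\gamma\rceil$. Put $\kappa=2$ in cases (a) and (c), and $\kappa=1$ in case (b). Given $K$, let $k$ be the largest integer with
$$\kappa k+4rm+2\le K,\qquad\text{where } r=q^2\lceil\sqrt k\,\rceil .$$
As $K$ grows, $K/k\to\kappa$ and $E/k\to1$. Below, $K$ is fixed and the hidden constants may depend on it.

Take a $q$-CNF formula on $\nu$ variables. Add dummy variables if needed, and split the variables into $km$ blocks of $\lceil\nu/(km)\rceil$ bits. Each block becomes one variable of a constraint problem, so $N=M^m=O(2^{\nu/k})$.

A clause involves at most $q$ blocks. Forbid every assignment to these blocks that falsifies the clause. (A formula that has an empty clause, or that yields no pattern, is trivial.) After duplicates are removed,
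$$S\le(kmM+1)^q=O(N^{\gamma/2}).$$

Apply Lemma 1, pad the equation so that Lemma 2 yields exactly $K$ classes, and apply Lemma 2. We use its second instance in case (b) and its first instance otherwise. The result has
$$n=O(SW)=O(N^{1+\gamma/2}),\qquad D=O(N^{E+1}).$$
The construction takes time $N^{1+\gamma/2}\nu^{O(1)}$, which is $O(2^{\nu/2})$ for $k\ge4$.

An algorithm as in (a) or (b) would solve this instance in time $O(2^{\theta\nu})$, where
$$\theta=(1-\gamma)\Bigl(1+\frac\gamma2\Bigr)\frac K{\kappa k}\;\longrightarrow\;1-\frac\gamma2-\frac{\gamma^2}2 .$$
An algorithm as in (c) would give
$$\theta=\frac{(1-\gamma)(E+1)+c(1+\gamma/2)}k\;\longrightarrow\;1-\gamma .$$
In each case $\theta<1-\gamma/2$ for all large $K$, contradicting the choice of $q$. □

The tree algorithm of [1, Theorem 4] takes time $O(nKD)$. Part (c) shows that, under SETH, its exponent of $D$ is optimal even among algorithms designed for a large constant number of identically priced classes.

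## IV. Exact Solutions

For a link $e$, let $T_e$ consist of $e$ and all links below it, and let $\mathcal N_e$ be the set of child links of $e$. Empty sums are $0$ and empty minima are $\infty$.

### A. The General Case

We start from the recursion of [1] and evaluate it only at delays that can occur. Let $cost(e,s)$ be the minimum cost of $T_e$ when the links above $e$ have used delay $s$. Then
$$cost(e,s)=\min_{i:\ s+d_i\le D}\Bigl(c_e(i)+\sum_{e'\in\mathcal N_e}cost(e',s+d_i)\Bigr). \tag{5}$$
The optimum is the sum of $cost(e,0)$ over the links that leave the root.

If $j$ links lie above $e$, then $s$ is a sum of exactly $j$ class delays. Such a sum is determined by the multiplicities of the classes $1,\dots,K-1$, so it takes at most $(h+1)^{K-1}$ values.

We keep these values in one sorted list per depth, building each list from the previous one. A table lookup is a binary search with $O(K\log(h+1))$ steps. Since $\sum_e(1+|\mathcal N_e|)\le2n$, we obtain the following bound.

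*Theorem 3:* An optimal partition of a tree with $K$ classes can be found in time $O\bigl(K^2n(h+1)^{K-1}\log(h+1)\bigr)$.

### B. The Homogeneous Case

With identical prices, fast classes can always be moved toward the root. This lets us handle the fast classes from above and the slow classes from below. Convexity is not needed.

*Lemma 3:* Every feasible ordered instance has an optimal partition in which the delays are nondecreasing along each root-to-leaf path.

*Proof:* Among the optimal partitions, take one that maximizes $\sum_e\operatorname{depth}(e)\,d_{X_e}$. Suppose $e$ has class $j$ and a child $e'$ has class $i<j$. Exchange the two classes.

Paths through $e'$ keep their delay, and the other paths through $e$ become faster. The cost changes by
$$\bigl(c_e(i)-c_e(j)\bigr)-\bigl(c_{e'}(i)-c_{e'}(j)\bigr),$$
which is at most $0$ by Definition 2. The new partition is optimal and has a larger weighted sum, a contradiction. □

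Let $t=\lfloor K/2\rfloor$. Call the classes $0,\dots,t$ *fast* and the others *slow*. There are $K-1-t\le t$ slow classes.

Let $slow(e,x)$ be the minimum cost of $T_e$ when only slow classes are allowed and the delay bound is $x$. Then
$$slow(e,x)=\min_{i>t:\ d_i\le x}\Bigl(c_e(i)+\sum_{e'\in\mathcal N_e}slow(e',x-d_i)\Bigr). \tag{6}$$

Let $\Sigma$ be the set of sums of at most $h$ slow delays, including $0$. It has at most $(h+1)^t$ elements. In a partition of $T_e$ that uses only slow classes, the delay of every path belongs to $\Sigma$. Hence, for $x\ge0$, the value $slow(e,x)$ does not change when $x$ is rounded down to an element of $\Sigma$. For $x<0$ it is $\infty$. A table indexed by $\Sigma$ thus represents the whole function.

Next, let $best(e,s)$ be the minimum cost of $T_e$ under the delay bound $D-s$, over the partitions with no fast link below a slow link. In such a partition, if $e$ is slow then all of $T_e$ is slow. Therefore
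$$best(e,s)=\min\Bigl\{slow(e,D-s),\ \min_{i\le t:\ s+d_i\le D}\Bigl(c_e(i)+\sum_{e'\in\mathcal N_e}best(e',s+d_i)\Bigr)\Bigr\}. \tag{7}$$
If $j$ links lie above $e$, we need (7) only for $s$ in the set $P_j$ of sums of exactly $j$ fast delays. This set also has at most $(h+1)^t$ elements. Fig. 1 gives the algorithm.

> **Fast and Slow [FS]**
> 1. Build the sorted lists $\Sigma$ and $P_0,\dots,P_{h-1}$.
> 2. For each link $e$, from the leaves upward, with $j$ links above it:
>    - compute $slow(e,x)$ by (6) for all $x\in\Sigma$;
>    - compute $best(e,s)$ by (7) for all $s\in P_j$.
> 3. Return the sum of $best(e,0)$ over the links that leave the root, and recover the partition from the minimizers.

Fig. 1. Algorithm FS.

*Theorem 4:* On ordered instances, and in particular on homogeneous ones, Algorithm FS finds an optimal partition in time $O\bigl(K^2n(h+1)^{\lfloor K/2\rfloor}\log(h+1)\bigr)$.

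*Proof:* By Lemma 3, some optimal partition has no fast link below a slow link. The algorithm therefore returns the optimum.

Each list is built by at most $h\le n$ rounds of adding class delays and sorting, and the lists $P_j$ share these rounds. A round takes time $O(K^2(h+1)^t\log(h+1))$.

Each link has at most $2(h+1)^t$ table entries. An entry of link $e$ needs $O(K(1+|\mathcal N_e|))$ lookups, each a binary search with $O(K\log(h+1))$ steps. Summing over the links gives the bound. □

For three classes, say gold, silver, and bronze, the time is $O(nh\log(h+1))$, compared with $O(nh^2\log(h+1))$ in Theorem 3.

### C. Unicast and Few Receivers

For comparison, we show that the lower bounds require many receivers. We use Lenstra's theorem [14]: a mixed integer linear program with $p$ integer variables and encoding length $L$ can be solved in time $F(p)L^{O(1)}$, for a computable function $F$.

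*Theorem 5:* On a tree with $\ell$ leaves and arbitrary prices, QoS partition is fixed-parameter tractable in $K+\ell$. In particular, on a path it is fixed-parameter tractable in $K$.

*Proof:* Cut the tree at the root and at all branching nodes. This gives at most $2\ell-1$ paths. For each such path $\pi$ and each class $i$, introduce an integer variable $n_{\pi i}$. For each link $e$ and each class $i$, introduce a real variable $u_{ei}\ge0$. Require
$$\sum_iu_{ei}=1\ \text{ for all }e,\qquad\sum_{e\in\pi}u_{ei}=n_{\pi i}\ \text{ for all }\pi,i .$$
For each leaf, require $\sum_{\pi,i}d_in_{\pi i}\le D$, where $\pi$ ranges over the paths between the root and that leaf. Minimize $\sum_{e,i}c_e(i)u_{ei}$.

Once the integer variables are fixed, what remains is a transportation problem, which has an integral optimal solution. The program therefore has the same optimum as the partition problem. It has at most $(2\ell-1)K$ integer variables, so Lenstra's theorem applies. □

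## V. Discussion

A small number of service classes makes unicast partition fixed-parameter tractable, but does not do so for multicast unless FPT $=$ W[1]. Under SETH, the multicast exponent is $K-o(K)$ in general and $K/2-o(K)$ for identical prices, and Theorems 3 and 4 match these leading terms.

The reduction shows where the factor of two comes from. About $k$ classes are needed near the source to choose an assignment, and about $k$ more near the receivers to check it. With identical prices these must be different classes. With two price levels the same classes can serve both purposes.

Our lower bounds are asymptotic in $K$, and they do not determine the best exponent for three or four classes. The hard instances also use carefully chosen gaps. We do not know whether the problem becomes fixed-parameter tractable when each delay divides the next.

## References

[1] D. Raz and Y. Shavitt, "Optimal partition of QoS requirements with discrete cost functions," *IEEE J. Sel. Areas Commun.*, vol. 18, no. 12, 2000.

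[2] D. H. Lorenz and A. Orda, "Optimal partition of QoS requirements on unicast paths and multicast trees," in *Proc. IEEE INFOCOM*, 1999.

[3] D. H. Lorenz, A. Orda, D. Raz, and Y. Shavitt, "Efficient QoS partition and routing of unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 14, no. 6, 2006.

[4] A. Orda and A. Sprintson, "A scalable approach to the partition of QoS requirements in unicast and multicast," *IEEE/ACM Trans. Networking*, vol. 13, 2005.

[5] M. Etscheid, S. Kratsch, M. Mnich, and H. Röglin, "Polynomial kernels for weighted problems," *J. Comput. Syst. Sci.*, vol. 84, 2017.

[6] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for subset sum and bicriteria path," in *Proc. SODA*, 2019.

[7] P. Dvořák, E. Eiben, R. Ganian, D. Knop, and S. Ordyniak, "The complexity landscape of decompositional parameters for ILP: Programs with few global variables and constraints," *Artif. Intell.*, vol. 300, 2021.

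[8] J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, and A. Polak, "Parameterized algorithms for block-structured integer programs with large entries," in *Proc. SODA*, 2024.

[9] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM*, vol. 21, 1974.

[10] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. SODA*, 2010.

[11] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[12] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[13] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]," *Theor. Comput. Sci.*, vol. 141, 1995.

[14] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.*, vol. 8, 1983.
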